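# The Profit Cost of Nonlinear Demand Transformations in Prescriptive Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

Prescriptive pricing first learns a demand model and then optimizes prices against it. To keep the second stage manageable, Wei *et al.* (2018) take demand to be linear in $d$ univariate transformations of each price. We determine how much profit this design can guarantee when the first stage is perfect. We assume that no candidate price is below cost and that expected sales are nonnegative at every candidate price vector. We give a randomized polynomial-time algorithm whose expected profit is a fraction $\frac14+\Omega(\sqrt{\log d/d})$ of the optimum, however many candidate prices there are. Assuming the hardness of Unique Games, we show that the fraction $\frac14+8\sqrt{\ln d/d}$ is NP-hard to attain for $d\ge1000$. This holds for every choice of analytic transformations that are linearly independent together with the constant function. Under the same assumption, the fraction $0.77$ is NP-hard for the transformations $1/p$, $p$, $\ln p$ of Wei *et al.* The proofs also give the tight rate for Generalized Max-Dicut, improving both bounds of Lee (2015).

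## 1 Introduction

A prescriptive pricing system has two stages, demand modeling and price optimization [Ito and Fujimaki, 2016; 2017]. Wei *et al.* [2018] improve the first by discovering a causal structure on continuous and binary variables. They observe that nonlinear mechanisms would obstruct the second stage, and so they use mechanisms that are linear in transformed prices. They select prices by semidefinite programming (SDP) and evaluate the system by the ratio of its profit to the optimal profit.

Better causal discovery can at best supply the true model. We therefore ask what profit ratio can be guaranteed in polynomial time *given* the true model, and how the ratio depends on the number $d$ of transformations. A hardness result of this kind limits every efficient pipeline, since training data can be simulated from the true model.

Ito and Fujimaki [2016] solve the optimization stage exactly when the products are substitutes. Their SDP method for the general case [Ito and Fujimaki, 2017] certifies a ratio for each instance after solving it, but has no worst-case guarantee. In other pricing models, the ratio $1/4$ is obtained by giving away a random half of the products [Balcan and Blum, 2007; Cai *et al.*, 2019].

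The closest work is by Lee [2015], who introduced Generalized Max-Dicut with $T$ labels in order to study graph pricing. He gave an algorithm with ratio $\frac14+\Omega(1/T)$ and proved Unique Games hardness at $\frac14+O(T^{-1/4})$. The general theory of Raghavendra [2008] characterizes such thresholds by SDP gaps but does not evaluate them. Both works fix the number of labels. In our problem $d$ only bounds a rank, and the number of candidate prices is unrestricted.

For nonnegative margins and expected sales, we prove the following.

**A guarantee that depends only on $d$:** A new SDP rounding attains $\frac14+\Omega(\sqrt{\log d/d})$ for arbitrary transformations and arbitrary finite sets of prices.

**A matching lower bound:** Under Unique Games hardness, this rate is optimal for every analytic, linearly independent family of transformations. We modify Lee's test so that a solution pays a quadratic penalty for the fluctuations from which it would otherwise gain linearly.

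**Consequences for demand modeling:** Under the same hypothesis, the three transformations of Wei *et al.* already exclude the ratio $0.77$. Both lower bounds persist for sparse models under randomized reductions. In contrast, monotone cross-price effects allow the ratio $1/2$ for every $d$.

## 2 Pricing with a Known Causal Model

There are $M$ products. Product $i$ has a cost $r_i$ and a finite menu $P_i$ of candidate prices. Once the external factors are fixed, its expected sales at the price vector $\mathbf p$ are

$$q_i(\mathbf p)=\alpha_i+\sum_{j=1}^M\sum_{k=1}^d\beta_{ijk}f_k(p_j).\tag{1}$$

The gross profit is $l(\mathbf p)=\sum_i(p_i-r_i)q_i(\mathbf p)$. These are equations (15) and (17) of [Wei *et al.*, 2018]. Every system (1) arises in their model, by taking the prices to be exogenous and adding Laplace noise to the sales.

**Definition 1 (Admissible Instance)** *An instance is admissible if $P_i\subset[r_i,\infty)$ and $q_i(\mathbf p)\ge0$ for all $i$ and all $\mathbf p\in\prod_jP_j$. Prices $\hat{\mathbf p}$ attain the ratio $\rho$ if $l(\hat{\mathbf p})\ge\rho\max_{\mathbf p}l(\mathbf p)$.*

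An instance is specified by its menus, costs, intercepts and the tables of the effects $g_{ij}=\sum_k\beta_{ijk}f_k$ on $P_j$. As usual, we treat SDP solutions and Gaussian samples as exact. We write

$$\delta_n=\sqrt{\ln n/n}.$$

### 2.1 A Normal Form and Its Relaxation

Let $\bar p_i=\max P_i$. The normalized margin is $m_i(a)=(a-r_i)/(\bar p_i-r_i)\in[0,1]$, with $m_i=1$ if $\bar p_i=r_i$. Put $h_{jj}=0$ and

$$h_{ij}(a)=(\bar p_i-r_i)\big(g_{ij}(a)-\min_{P_j}g_{ij}\big)\quad(i\ne j),$$

$$o_i(a)=(a-r_i)\Big(\alpha_i+g_{ii}(a)+\sum_{j\ne i}\min_{P_j}g_{ij}\Big).$$

These functions are nonnegative in an admissible instance, and

$$l(\mathbf p)=\sum_jo_j(p_j)+\sum_{i\ne j}m_i(p_i)h_{ij}(p_j).\tag{2}$$

For each $j$, the matrix $(h_{ij}(a))_{i,a}$ has rank at most $d+1$.

The relaxation has a unit vector $v_0$ and vectors $v_{ja}$, $a\in P_j$, subject to

$$\sum_av_{ja}=v_0,\qquad\langle v_{ja},v_{jb}\rangle=0\ \ (a\ne b),\qquad\langle v_{ia},v_{jb}\rangle\ge0.$$

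Thus $\nu_j(a)=\|v_{ja}\|^2=\langle v_0,v_{ja}\rangle$ is a distribution on $P_j$. Put $u_i=\sum_am_i(a)v_{ia}$ and $e_i=\sum_am_i(a)\nu_i(a)$. The constraints imply

$$\|u_i\|^2\le e_i,\qquad0\le\langle u_i,v_{ja}\rangle\le\nu_j(a),\qquad\sum_a\langle u_i,v_{ja}\rangle=e_i.\tag{3}$$

We maximize $\sum_j(O_j+S_j)$, where

$$O_j=\sum_a\nu_j(a)o_j(a),\qquad S_j=\sum_{i,a}h_{ij}(a)\langle u_i,v_{ja}\rangle.\tag{4}$$

Taking $v_{ja}=\mathbf 1[p_j=a]v_0$ shows that the maximum is at least $\max l$.

## 3 Rounding with Few Transformations

**Theorem 1** *There is an absolute constant $c>0$ such that, for all $d\ge1$, all transformations and every admissible instance, Algorithm 1 runs in polynomial time and satisfies*

$$\mathbb E\,l(\hat{\mathbf p})\ge\big(\tfrac14+c\,\delta_{d+1}\big)\max_{\mathbf p}l(\mathbf p).$$

Let $\delta=\delta_{d+1}$ and $\kappa=c_0/1000$, where $c_0$ is the constant of Lemma 1 below.

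> **Algorithm 1** Gaussian perturbation with best responses
>
> 1. Solve the relaxation (4). Call product $i$ *light* if $e_i\le\delta$.
> 2. Draw a standard Gaussian vector $g$. For light $i$, let $\theta_i$ be $\kappa\langle g,u_i\rangle$ clipped to $[-\frac18,\frac18]$. For all other $i$, let $\theta_i=0$.
> 3. For each $j$, let $b_j\in P_j$ maximize $\sum_i(\frac12+\theta_i)h_{ij}(b_j)$.
> 4. Independently for each $j$, set $\hat p_j=\bar p_j$ with probability $\frac12+\theta_j$, set $\hat p_j=b_j$ with probability $\frac18$, and otherwise draw $\hat p_j$ from $\nu_j$.

The proof is in Appendix A, and the idea is as follows. About half of the products earn their full margin, while the others are priced to raise the sales of that half. This gives $1/4$. The perturbation lets the best responses gain order $\kappa\delta$, and the correlations it creates cost only $\kappa^2\delta$.

Small Gaussian perturbations appear in [Charikar and Wirth, 2004; Håstad, 2008], and Gaussian maxima supply a logarithmic gain in [Kindler *et al.*, 2016]. The next two lemmas let us replace the number of prices by the rank.

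**Lemma 1** *There is an absolute constant $c_0\in(0,1]$ with the following property. Let the finitely many vectors $w_a$ span a space of dimension at most $n$, where $n\ge2$. Let the vectors $v_a$ be pairwise orthogonal with $\sum_a\|v_a\|^2\le1$. Then, for every index $a_0$,*

$$\mathbb E\max_a\langle g,w_a\rangle\ge c_0\delta_n\sum_a\langle w_a-w_{a_0},v_a\rangle.$$

**Proof:** Denote the left side by $\omega$. Sudakov's inequality [Ledoux and Talagrand, 1991] states that if $N$ of the $w_a$ are pairwise at least $s$ apart, then $s\sqrt{\ln N}\le C\omega$, for an absolute constant $C$. In particular the family has diameter $O(\omega)$, and we may assume $\omega>0$.

Take $s=2C\omega/\sqrt{\ln n}$. A maximal $s$-separated subfamily has at most $\sqrt n$ members, and each $w_a$ is within $s$ of some member $z(a)$. Let $\Pi$ be the orthogonal projection onto the span of the $w_a$. By Cauchy–Schwarz and orthogonality,

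$$\sum_a\langle w_a-z(a),v_a\rangle\le s\sum_a\|\Pi v_a\|\le s\Big(\sum_{v_a\ne0}\frac{\|\Pi v_a\|^2}{\|v_a\|^2}\Big)^{1/2}\le s\sqrt{\operatorname{tr}\Pi}\le s\sqrt n.$$

Grouping the indices by $z(a)$ gives

$$\sum_a\langle z(a)-w_{a_0},v_a\rangle\le O(\omega)\sum_z\Big\|\sum_{a:z(a)=z}v_a\Big\|\le O(\omega)\,n^{1/4}.$$

Since $\ln n\le\sqrt n$, both bounds are $O(\omega/\delta_n)$. ■

**Lemma 2** *If a nonnegative matrix $h(i,a)$ has rank at most $n$ and $\sum_ih(i,a)\le H$ for every $a$, then $\sum_i\max_ah(i,a)\le nH$.*

**Proof:** Let $a(i)$ maximize row $i$, and put $K(b,a)=\sum_{i:a(i)=b}h(i,a)$. This square matrix is nonnegative, with rank at most $n$ and column sums at most $H$. It therefore has at most $n$ nonzero eigenvalues, each of modulus at most $H$. Its trace is $\sum_i\max_ah(i,a)$. ■

## 4 Hard Demand Models

A unique game consists of a distribution on the edges $(u,v)$ of a bipartite graph and a permutation $\sigma_{uv}$ of $[R]$ for each edge. A labeling $L$ satisfies an edge if $L(v)=\sigma_{uv}(L(u))$. The value of the game is the largest probability of satisfying a random edge.

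*Unique Games hardness* is the statement that for every $\xi>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\xi$ from value at most $\xi$. It was conjectured by Khot [2002], and a proof has been released as a preprint [OpenAI, 2026]. We keep it as an explicit hypothesis.

Call $f_1,\dots,f_d$ *regular* if they are real analytic on $(0,\infty)$ and $1,f_1,\dots,f_d$ are linearly independent.

**Theorem 2** *Assume Unique Games hardness. Fix $d\ge1000$, regular transformations $f_1,\dots,f_d$ and a rational cost $r\ge0$. It is NP-hard to attain the ratio $\frac14+8\delta_d$ on admissible instances, even if all products have cost $r$ and share one fixed menu of $d+1$ prices.*

### 4.1 From Labelings to Prices

Let $\Omega=\{0,1,\dots,d\}$. An instance of Generalized Max-Dicut [Lee, 2015] has weights $w(i,j,a)\ge0$ for vertices $i\ne j$ and $a\in[d]$. We normalize the total weight to be at most $d$. A labeling $\lambda$ of the vertices by $\Omega$ has value

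$$\operatorname{val}(\lambda)=\sum_{i,j,a}w(i,j,a)\,\mathbf 1[\lambda(i)=0,\ \lambda(j)=a].$$

**Lemma 3** *For regular transformations, rational $r\ge0$ and $\zeta>0$, there is a menu $\{p^0,\dots,p^d\}$ with the following property. Every such instance gives an admissible pricing instance with costs $r$ in which the prices $p_i=p^{\lambda(i)}$ satisfy $\operatorname{val}(\lambda)\le l(\mathbf p)\le\operatorname{val}(\lambda)+\zeta$.*

**Proof:** Let $p^0=r+1$. By regularity, the vectors $(1,f_1(p),\dots,f_d(p))$ with rational $p\in(r,r+\zeta/d)$ span $\mathbb R^{d+1}$. Choose $p^1,\dots,p^d$ in this interval so that their vectors complete the vector of $p^0$ to a basis. Every function on the menu is then a linear combination of $1,f_1,\dots,f_d$. Hence

$$q_i(\mathbf p)=\sum_{j,a}w(i,j,a)\,\mathbf 1[p_j=p^a]$$

is nonnegative and has the form (1). The products priced at $p^0$ earn $\operatorname{val}(\lambda)$. The others have margins at most $\zeta/d$ and total sales at most $d$. ■

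### 4.2 From Tests to Labelings

A *test* consists of a rational $\varepsilon\in(0,1)$ and rational-valued functions $K_a:\Omega\to[0,1]$, $a\in[d]$. Let $\pi(0)=\varepsilon$ and $\pi(a)=(1-\varepsilon)/d$. We require

$$K_a(a)=1,\qquad\mathbb E_\pi K_a=\varepsilon.$$

For each $a$, draw $x,y\in\Omega^R$ as follows, independently across coordinates. Draw $x_s\sim\pi$. Set $y_s=0$ with probability $K_a(x_s)$, and otherwise draw $y_s$ uniformly from $[d]$. Both strings have law $\pi^R$. We write $\mathbb E_a$ for this expectation.

Let $F=\sum_SF_S$ be the Efron–Stein decomposition of a function under $\pi^R$. Its low-degree influences are $\operatorname{Inf}_s^{\le D}F=\sum_{S\ni s,|S|\le D}\|F_S\|_2^2$. They are convex in $F$ and sum to at most $D$ when $0\le F\le1$ [O'Donnell, 2014]. Call $F$ *$(D,\tau)$-flat* if all of them are at most $\tau$.

**Definition 2 (Soundness)** *A test has soundness $s_0$ if for every $\zeta>0$ there are $D$ and $\tau>0$ such that, for all $R$ and all nonnegative $(D,\tau)$-flat functions $F_0,\dots,F_d$ with sum $1$,*

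$$\sum_{a=1}^d\mathbb E_a[F_a(x)F_0(y)]\le s_0+\zeta.\tag{5}$$

**Lemma 4** *Assume Unique Games hardness. If a test has soundness $s_0$, then for every $\zeta>0$ it is NP-hard to distinguish $\max\operatorname{val}\ge1-\varepsilon-\zeta$ from $\max\operatorname{val}\le s_0+2\zeta$.*

This is the reduction of Khot *et al.* [2007], as used by Lee. Appendix B gives the proof. By Lemmas 3 and 4, every profit ratio above $s_0/(1-\varepsilon)$ is NP-hard to attain.

### 4.3 A Test with a Quadratic Penalty

In Lee's test, $K_a$ is constant outside $a$. We make a zero of $x$ survive in $y$ with probability about $1/2$. This leaves the value of the intended solution unchanged. It also correlates the events that the two products take the top price, which is wasteful for any solution that tries to exploit the test.

Let $d\ge1000$ and $\delta=\delta_d$, so that $2/d\le\delta\le1/12$. Choose a rational $\varepsilon\in[\delta,2\delta]$, put $\gamma=(1-\varepsilon/2)/(1-1/d)\le1$, and define

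$$K_a(b)=\varepsilon+\tfrac12\big(\mathbf 1[b=0]-\varepsilon\big)+\gamma\big(\mathbf 1[b=a]-\tfrac1d\mathbf 1[b\ne0]\big).\tag{6}$$

Its values are $(1+\varepsilon)/2$ at $0$, $1$ at $a$, and $\varepsilon/2-\gamma/d\ge0$ elsewhere. Both brackets have mean zero, so (6) is a test. Put

$$\chi(b)=\frac{\mathbf 1[b=0]-\varepsilon}{\sqrt{\varepsilon(1-\varepsilon)}},\qquad c_S(G)=\mathbb E\Big[G(x)\prod_{s\in S}\chi(x_s)\Big],\qquad W(G)=\sum_{S\ne\emptyset}2^{-|S|}c_S(G)^2.$$

**Lemma 5** *For the test (6) and every $\zeta>0$, there are $D$ and $\tau>0$ such that the following holds for all $R$. If $F_0,\dots,F_d$ are nonnegative with sum $1$ and $G:\Omega^R\to[0,1]$ is $(D,\tau)$-flat, then*

$$\sum_{a=1}^d\mathbb E_a[F_a(x)G(y)]\le c_\emptyset(G)-\sum_S2^{-|S|}c_S(F_0)c_S(G)+W(G)+6\delta+\zeta.\tag{7}$$

The proof is in Appendix C.

**Proof of Theorem 2:** For $G=F_0$, the terms with $S\ne\emptyset$ in (7) cancel $W(G)$. What remains is $c_\emptyset-c_\emptyset^2+6\delta+\zeta$, so the test has soundness $\frac14+6\delta$. Lemmas 3 and 4 now apply, because

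$$\frac{1/4+6\delta}{1-\varepsilon}\le\frac14+\frac{6.5\,\delta}{1-2\delta}\le\frac14+7.8\,\delta.\qquad■$$

## 5 Consequences and Boundaries

### 5.1 The Transformations $1/p$, $p$, $\ln p$

With two prices per product, (2) is a Boolean Max-2CSP with nonnegative weights, for which the ratio $0.874$ is attainable [Lewin *et al.*, 2002]. Four prices are already harder.

**Theorem 3** *Assume Unique Games hardness. For the transformations $1/p$, $p$, $\ln p$, it is NP-hard to attain the ratio $0.77$ on admissible instances with four prices per product.*

**Proof:** These transformations are regular. We use Lee's test with $d=3$, $\varepsilon=2/5$ and $K_a(b)=1/4$ for $b\ne a$. The conditional expectation operator of the test has rank one on mean-zero functions. The maximal correlation $\rho$ of $x_s$ and $y_s$ therefore satisfies $\rho^2=\operatorname{Var}_\pi(K_a)/(\varepsilon(1-\varepsilon))=3/8$.

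Let $\mu_b=\mathbb EF_b$. By the theorem of Mossel [2010], restated as Theorem 4.7 in [Lee, 2015], for every $\zeta>0$ there are $D,\tau$ such that flat functions satisfy

$$\mathbb E_a[F_a(x)F_0(y)]\le\Gamma_\rho(\mu_a,\mu_0)+\zeta.$$

Here $\Gamma_\rho(\mu,\mu')$ is the probability that two $\rho$-correlated standard normals lie below $z=\Phi^{-1}(\mu)$ and $z'=\Phi^{-1}(\mu')$, respectively. Its derivative in $\rho$ is the bivariate normal density at $(z,z')$, which is at most $\phi(z)/\sqrt{2\pi(1-\rho^2)}$. Hence

$$\Gamma_\rho(\mu,\mu')\le\mu\mu'+\frac{\arcsin\rho}{\sqrt{2\pi}}\,\phi(z)\le\mu\mu'+0.263\,\phi(z).$$

For a standard normal $Z$,

$$\phi(z)=\mathbb E\big[Z\,\mathbf 1[Z>-z]\big]\le0.8\mu+\mathbb E(Z-0.8)_+\le0.8\mu+0.121.$$

With $t=1-\mu_0$, we obtain

$$\sum_{a=1}^3\Gamma_\rho(\mu_a,\mu_0)\le t(1-t)+0.263\,(0.8t+0.363)\le0.4618.$$

Since $0.4618/0.6<0.77$, Lemmas 3 and 4 finish the proof. ■

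### 5.2 Sparse Models

Wei *et al.* bound the number of nonzero coefficients in each equation. A sufficiently large constant bound does not remove the hardness.

**Theorem 4** *Assume Unique Games hardness and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. In the settings of Theorems 2 and 3, no randomized polynomial-time algorithm attains the stated ratio in expectation, even if each sales equation has at most $k(d)$ nonzero coefficients, for a suitable constant $k(d)$.*

**Proof:** We sample constraints in the manner of Trevisan [2001]. Take a Generalized Max-Dicut instance on $N$ vertices and fix $\zeta>0$. Put $t_i=\sum_{j,a}w(i,j,a)/d$, and replace vertex $i$ by $\lfloor Nt_i\rfloor+1$ clones. There are at most $2N$ clones.

Let $L=\lceil3d^2\ln(d+1)/\zeta^2\rceil$. Make $LN$ independent draws from $w/d$, where any missing mass produces no triple. In each drawn triple, replace both vertices by independent uniform clones, and give the triple weight $d/(LN)$.

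A fixed labeling of the clones has expected value at most the old optimum, with equality for a lifted optimal labeling. By Hoeffding's inequality and a union bound over at most $(d+1)^{2N}$ labelings, the optimum changes by at most $\zeta$ with probability at least $7/8$.

A drawn triple shares its first entry with at most $L$ others in expectation. Delete all triples whose first entry is the first entry of more than $k_0=\lceil8Ld/\zeta\rceil$ triples. The expected deleted weight is at most $dL/k_0$, so the deleted weight is at most $\zeta$ with probability at least $7/8$. Lemma 3 now gives equations with at most $dk_0$ nonzero coefficients.

For small $\zeta$, the ratio of the two optima in the gap stays strictly below the stated ratio. Ratios lie in $[0,1]$, so the best of constantly many runs of the algorithm would decide the gap problem with bounded error. ■

### 5.3 Generalized Max-Dicut

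**Theorem 5** *Generalized Max-Dicut with $d\ge2$ nonzero labels has a randomized polynomial-time algorithm with expected ratio $\frac14+\Omega(\delta_d)$. Assuming Unique Games hardness, the ratio $\frac14+8\delta_d$ is NP-hard for $d\ge1000$, even on acyclic digraphs.*

**Proof:** The proof of Theorem 1 uses only the normal form (2). Apply it with $m_i(a)=\mathbf 1[a=0]$, the label $0$ in the role of $\bar p_i$, $o_j=0$, $h_{ij}(0)=0$ and $h_{ij}(a)=w(i,j,a)$. Section 4 gives hardness on general digraphs.

For acyclicity, add a layer index $z\in\mathbb Z_L$ to the vertices of Appendix B. Place $j$ in a uniform layer $z$ and $i$ in layer $z-\Delta$, where $\Pr[\Delta=k]=\eta(1-\eta)^k$ for $k\ge0$. For fixed $u$, the value is the average over $z$ of the left side of (7), with the functions $F^z_b$ of layer $z$ and

$$G^z=\mathbb E_\Delta F_0^{z-\Delta}=\eta F_0^z+(1-\eta)G^{z-1}.$$

By Cauchy–Schwarz,

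$$\eta\,\mathbb E_z\big[c_S(F_0^z)c_S(G^z)\big]=\mathbb E_zc_S(G^z)^2-(1-\eta)\,\mathbb E_z\big[c_S(G^{z-1})c_S(G^z)\big]\ge\eta\,\mathbb E_zc_S(G^z)^2.$$

If all $F_b^z$ are flat, so are all $G^z$, and averaging (7) gives $\frac14+6\delta+\zeta$ again. Completeness is unchanged, and the decoding lists grow by the constant factor $L$.

Finally, identify $\mathbb Z_L$ with $\{0,\dots,L-1\}$ and delete every triple in which the layer of $i$ is not below that of $j$. The remaining digraph is acyclic. The deleted weight is at most $d(\eta+1/(\eta L))$, which can be made arbitrarily small. ■

### 5.4 Monotone Cross-Price Effects

**Theorem 6** *On admissible instances in which every $g_{ij}$ with $i\ne j$ is monotone on $P_j$, in either direction, the expected ratio $1/2$ is attainable in polynomial time for every $d$.*

**Proof:** We use the rounding of Trevisan [1998]. Independently for each $j$, take the highest price with probability $1/4$, the lowest with probability $1/4$, and otherwise a draw from $\nu_j$. The term $o_j$ earns at least $O_j/2$.

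Scale a nonzero $h_{ij}$ to have maximum $1$. By monotonicity the maximum is attained at an end of the menu. Let $t=\min\{e_i,\mathbb E_{\nu_j}h_{ij}\}$. By (3), the pair $(i,j)$ contributes at most $t$ to (4). Its expected profit is at least $(\frac14+\frac t2)^2\ge\frac t2$. ■

## 6 Conclusion

Assume Unique Games hardness and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For admissible instances with $d$ regular transformations, the best profit ratio that can be guaranteed in polynomial time is $\frac14+\Theta(\sqrt{\log d/d})$, even when the true causal model is known.

This is a worst-case statement and does not conflict with good performance in experiments. The hard instances have non-monotone cross-price effects and many prices close to cost, and Theorem 6 shows that the non-monotonicity is necessary for large $d$. We have not determined the leading constant, the exact threshold for $d=3$, or the threshold for monotone effects.

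## A Proof of Theorem 1

Let $n=d+1$. By symmetry and (3), $\mathbb E\theta_i=0$ and $\mathbb E\theta_i^2\le\kappa^2\delta$. In particular $\mathbb E\,o_j(\hat p_j)\ge\frac38O_j$. It suffices to show, for each $j$, that

$$V:=\mathbb E\sum_im_i(\hat p_i)h_{ij}(\hat p_j)\ge\big(\tfrac14+\kappa^2\delta\big)S_j.\tag{8}$$

The theorem then holds with $c=\kappa^2$.

Fix $j$ and drop it from $h_{ij}$, $v_{ja}$, $\nu_j$ and $S_j$. Define

$$H(a)=\sum_ih_i(a),\qquad A_i=\mathbb E_\nu h_i,\qquad A=\sum_iA_i,\qquad B=\sum_ie_iA_i,$$

$$Q=\mathbb E\max_a\sum_i\big(\tfrac12+\theta_i\big)h_i(a).$$

By (3), $S\le A$. Also $Q\ge\frac12\max H\ge\frac12A$. Given $g$, the prices are independent, and

$$\mathbb E[m_i(\hat p_i)\mid g]\ge\tfrac12+\theta_i+\tfrac14e_i,\qquad\mathbb E[h_i(\hat p_j)\mid g]\ge\big(\tfrac38-\theta_j\big)A_i+\tfrac18h_i(b_j).$$

Multiply these bounds, sum over $i\ne j$, and use $|\mathbb E\theta_i\theta_j|\le\kappa^2\delta$. This gives

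$$V\ge\big(\tfrac14-\kappa^2\delta\big)A+\tfrac3{32}B+\tfrac18\big(Q-\tfrac12A\big).\tag{9}$$

The last two terms are nonnegative. If $S\le\frac34A$, the first term alone gives (8). So assume $S>\frac34A$. It is enough to show that one of the last two terms is at least $2\kappa^2\delta A$.

**Case 1: $B\ge\delta A/16$.** Then $\frac3{32}B\ge2\kappa^2\delta A$, because $\kappa\le10^{-3}$.

**Case 2: $\max H\ge(1+32\kappa^2\delta)A$.** Then $Q-\frac12A\ge16\kappa^2\delta A$.

**Case 3: neither holds.** Let

$$J=\{a:H(a)\ge(1-480\kappa^2\delta)A\}.$$

The function $(1+32\kappa^2\delta)A-H$ is nonnegative and has $\nu$-mean $32\kappa^2\delta A$. Markov's inequality gives $\nu(J)\ge15/16$.

By (3), prices outside $J$ contribute at most $\sum_{a\notin J}\nu(a)H(a)\le A/16$ to $S$. Products that are not light contribute at most $\sum_{i:e_i>\delta}A_i\le B/\delta\le A/16$. Therefore the vectors $w_a=\sum_{i\text{ light}}h_i(a)u_i$ satisfy

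$$\sum_{a\in J}\langle w_a,v_a\rangle\ge\tfrac58A.$$

Averaging over $J$ yields $a_0\in J$ with $\sum_ie_ih_i(a_0)\le B/\nu(J)\le A/15$. By (3), $\sum_{a\in J}\langle w_{a_0},v_a\rangle\le A/15$. The $w_a$ span a space of dimension at most $n$, since $(h_i(a))$ has rank at most $n$. Lemma 1 gives

$$\kappa\,\mathbb E\max_{a\in J}\langle g,w_a\rangle\ge\tfrac12\kappa c_0\delta A=500\kappa^2\delta A.$$

It remains to account for clipping. Put $y=1/(\kappa^2\delta)$, so that $y\ge10^6n^{1/4}$. For light $i$, the Gaussian $\kappa\langle g,u_i\rangle$ has variance at most $1/y$, and hence

$$\mathbb E\,|\theta_i-\kappa\langle g,u_i\rangle|\le e^{-y/128}.$$

Since $\max H\le2A$, Lemma 2 shows that clipping changes the expected maximum by at most

$$e^{-y/128}\sum_i\max_ah_i(a)\le2nAe^{-y/128}\le2y^4e^{-y/128}A\le A/y=\kappa^2\delta A.$$

Restricting the maximum in $Q$ to $J$, we conclude that

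$$Q-\tfrac12A\ge(-240+500-1)\kappa^2\delta A\ge16\kappa^2\delta A.$$

This proves (8). ■

## B Proof of Lemma 4

Given a unique game, take as vertices the pairs $(v,x)$, where $v$ is a right vertex and $x\in\Omega^R$. Draw a left vertex $u$ from its marginal and two conditionally independent neighbors $v,v'$. Draw a uniform $a\in[d]$ and strings $x,y$ from the test for $a$. Output the triple

$$i=(v',\,y\circ\sigma_{uv'}^{-1}),\qquad j=(v,\,x\circ\sigma_{uv}^{-1}),\qquad a.$$

Its weight is $d$ times its probability. Triples with $i=j$ are never satisfied and are dropped.

Suppose a labeling $L$ of the game has value at least $1-\xi$, and put $\lambda(v,x)=x_{L(v)}$. Both sampled edges are satisfied with probability at least $1-2\xi$. In that event $\lambda(i)=y_{L(u)}$ and $\lambda(j)=x_{L(u)}$. Since $K_a(a)=1$, we get $\operatorname{val}(\lambda)\ge(1-2\xi)(1-\varepsilon)$.

Now suppose the game has value at most $\xi$. For any $\lambda$, put

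$$F_b^u(x)=\Pr_{v\mid u}\big[\lambda(v,x\circ\sigma_{uv}^{-1})=b\big].$$

Then $\operatorname{val}(\lambda)$ is the average over $u$ of the left side of (5), which never exceeds $1$. Take $D,\tau$ from Definition 2. Call $u$ *bad* if $\operatorname{Inf}_s^{\le D}F_b^u>\tau$ for some $b$ and $s$, and label it by such an $s$.

For each $v$, list the coordinates whose low-degree influence on one of the functions $\mathbf 1[\lambda(v,\cdot)=b]$ is at least $\tau/2$. The list has at most $2(d+1)D/\tau$ entries. By convexity, at least a $\tau/2$ fraction of the neighbors of a bad $u$ have $\sigma_{uv}(s)$ on their lists. Labeling each $v$ by a random entry of its list shows that

$$\xi\ge\Pr[u\text{ is bad}]\cdot\frac{\tau^2}{4(d+1)D}.$$

For small $\xi$, bad vertices thus have probability at most $\zeta$, and $\operatorname{val}(\lambda)\le s_0+2\zeta$. ■

## C Proof of Lemma 5

Write $c_S=c_S(G)$ and $W=W(G)$, and let $P(z)=\sum_Sc_S\prod_{s\in S}z_s$. We apply functions on $\Omega$ to strings coordinatewise. Then $P(\chi(y))$ is the conditional mean of $G(y)$ given the positions of the zeros of $y$, and $\sum_Sc_S^2\le1$.

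By (6),

$$\mathbb E_a[\chi(y_s)\mid x]=\tfrac12\chi(x_s)+\psi_a(x_s),\qquad\psi_a(b)=\gamma\,\frac{\mathbf 1[b=a]-\mathbf 1[b\ne0]/d}{\sqrt{\varepsilon(1-\varepsilon)}}.$$

The function $\psi_a$ is orthogonal to $1$ and $\chi$, and

$$\mathbb E\psi_a^2\le\frac1{d\varepsilon}\le\frac{\delta}{\ln d}.\tag{10}$$

Given $x$ and the positions of the zeros of $y$, the other entries of $y$ are independent and uniform on $[d]$. Hence $\mathbb E_a[G(y)\mid x]=P(\frac12\chi(x)+\psi_a(x))$. Define

$$Y_a=P\big(\tfrac12\chi(x)+\psi_a(x)\big)-P\big(\tfrac12\chi(x)\big).$$

Since $\sum_{a\ge1}F_a=1-F_0\le1$, the left side of (7) is at most

$$\mathbb E\big[(1-F_0)P(\tfrac12\chi)\big]+\mathbb E\max_a|Y_a|=c_\emptyset-\sum_S2^{-|S|}c_S(F_0)c_S+\mathbb E\max_a|Y_a|.$$

It remains to prove that

$$\mathbb E\max_a|Y_a|\le W+6\delta+\zeta.\tag{11}$$

**Truncation.** The contributions of different sets $S$ to $Y_a$ lie in different Efron–Stein components. The contribution of $S$ has squared norm

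$$c_S^2\big[(\tfrac14+\mathbb E\psi_a^2)^{|S|}-4^{-|S|}\big]\le2^{-|S|}c_S^2.$$

Removing the terms with $|S|>D$ from $P$ therefore changes $\mathbb E\max_a|Y_a|$ by at most $d\,2^{-D/2}$. Choose $D$ so that this is at most $\zeta/2$, and remove those terms. Each $Y_a$ now has degree at most $D$ and variance at most $1$. Its $s$-th influence is at most $\sum_{S\ni s,|S|\le D}c_S^2\le\operatorname{Inf}_s^{\le D}G\le\tau$.

**Invariance.** We use the invariance principle of [Isaksson and Mossel, 2012, Section 3], in the following form. Fix a finite probability space and integers $d,D$. Take $d$ functions on a power of this space, with degree at most $D$, variance at most $1$ and influences at most $\tau$. Write them as multilinear polynomials in an orthonormal basis for each coordinate. Replacing the nonconstant basis functions by independent standard Gaussians changes the expectation of any 1-Lipschitz function of the $d$ polynomials by an amount that tends to $0$ with $\tau$, uniformly in the number of coordinates.

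Apply this to $\max_a|Y_a|$, using a basis that contains $1$ and $\chi$. Choose $\tau$ so that the error is at most $\zeta/2$. Each $Y_a$ becomes

$$\tilde Y_a=P\big(\tfrac12X+Z_a\big)-P\big(\tfrac12X\big)=\sum_{T\ne\emptyset}(\partial_TP)\big(\tfrac12X\big)\prod_{s\in T}Z_{a,s}.$$

Here $X$ is a standard Gaussian vector, independent of $(Z_1,\dots,Z_d)$. For each $a$, the entries of $Z_a$ are independent centered Gaussians with variance $\mathbb E\psi_a^2$.

**The Gaussian bound.** Gaussian hypercontractivity [O'Donnell, 2014] states that

$$\Big\|\sum_Tb_T\prod_{s\in T}\xi_s\Big\|_\ell^2\le\sum_T(\ell-1)^{|T|}b_T^2$$

for $\ell\ge2$ and independent standard Gaussians $\xi_s$. Apply it conditionally on $X$ with $\ell=\ln d$, so that $d^{1/\ell}=e$. By (10),

$$\mathbb E\big[\max_a|\tilde Y_a|\,\big|\,X\big]\le\Big(\sum_a\mathbb E\big[|\tilde Y_a|^\ell\mid X\big]\Big)^{1/\ell}\le e\Big(\sum_{T\ne\emptyset}\delta^{|T|}(\partial_TP)\big(\tfrac12X\big)^2\Big)^{1/2}.$$

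The expectation of the last sum is

$$\sum_{|S|\le D}c_S^2\big[(\tfrac14+\delta)^{|S|}-4^{-|S|}\big]\le\delta\sum_Sc_S^2\,|S|\,3^{1-|S|}\le3\delta W,$$

where we used $\frac14+\delta\le\frac13$ and $k(2/3)^k\le1$. By Jensen's inequality and the inequality of arithmetic and geometric means,

$$\mathbb E\max_a|\tilde Y_a|\le e\sqrt{3\delta W}\le W+\tfrac34e^2\delta\le W+6\delta.$$

This proves (11). ■
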